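# Scheduling Against Forgetting: Random Task Ordering Is Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

The order in which a continual learner meets its tasks can decide how much it forgets, and many rules have been proposed for choosing that order. How well can any efficient rule do? We answer this question for gradient learners with stepsize $\gamma/L$, $\gamma\le1$, on nonnegative $L$-smooth convex tasks. Unless P = NP, the best approximation ratio for the final average loss is exactly $2/(2-\gamma)$ for least squares, and exactly its square for general convex tasks. Uniformly random visits attain both ratios as the number of visits grows, and the hardness survives unlimited replay. For tasks that share a solution and are trained to convergence, we determine the optimal additive error. With $T$ tasks and $k\ge T$ visits, it is $\Theta(T/k^2)$ for regression and $\Theta(1/k)$ for classification, and random visits are again optimal. In a single pass, no efficient scheduler can promise to beat the *worst* order by one percent, even when some order forgets nothing.

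## 1 Introduction

A continual learner trains on one task at a time, and each new task can undo what earlier tasks taught it. The damage depends on the order of the tasks. This makes ordering an attractive remedy, since it requires no change to the model or the update rule.

Existing proposals include alternating dissimilar tasks (Lin et al., 2023), starting with unrepresentative tasks (Li and Hiratani, 2025), and choosing the next task greedily (Tsipory et al., 2025). Cao, Cheng and Shen (2026) bound the forgetting of single-pass SGD on convex tasks using coefficients that depend on task positions. They leave open both lower bounds and the design of algorithms that find good orders.

We study the scheduling problem itself. The scheduler knows every task completely and may do any polynomial-time computation, but it controls only the sequence of visits. Our results are as follows.

1. *Conflicting tasks.* Random visits come within a factor $2/(2-\gamma)$ of joint training for least squares, and within the square of this factor for general convex tasks. Any improvement is NP-hard, even when a single-pass order nearly matches joint training.
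2. *Tasks with a common solution.* In regression, random visits achieve eight times the loss of the best single-pass order, plus $O(T/k^2)$. For tasks trained to convergence, this additive term is optimal whatever multiplicative factor is allowed. In classification the optimal term is $\Theta(1/k)$.
3. *A single pass.* It is NP-hard to tell whether some order forgets nothing or all $T!$ orders forget almost the same amount.

In each setting, then, a scheduler that never looks at the tasks already has the best worst-case guarantee available in polynomial time.

## 2 Related work

**Empirical methods for scheduling.** Bell and Lawrence (2022) document the effect of task order on neural networks. Aljundi et al. (2019) replay the samples that suffer the most interference, and Klasson et al. (2023) search for replay schedules.

**Theoretical analysis of forgetting.** Evron et al. (2022, 2023) model continual regression and classification as sequences of projections. Evron et al. (2025) identify these projections with SGD steps. For random orders on tasks with a common solution, last-iterate rates were improved by Attia et al. (2025). They are now $O(1/k)$ for randomized Kaczmarz (Dereziński and Dong, 2026) and near-optimal for convex tasks (Schliserman and Koren, 2026). These rates do not compare a schedule with the best order for the same instance.

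**Task similarity and task ordering.** Lin et al. (2023) and Li and Hiratani (2025) derive ordering principles in Gaussian models. The closest work to ours is Tsipory et al. (2025), who show that single-pass greedy orders can fail catastrophically. Several of these papers connect ordering to Hamiltonian paths. We know of no earlier approximation threshold for the problem.

**Comparison with prior analyses.** The hardness of continual learning discussed by Knoblauch et al. (2020) is inherited from offline training, as Knoblauch and Diethe (2026) explain. In our instances offline training is an easy convex problem.

Our conclusions are a form of approximation resistance (Håstad, 2001). Guruswami et al. (2011) proved this property for ordering constraint problems under the Unique Games Conjecture. We assume only P ≠ NP, and must control trajectories in which tasks recur.

We borrow the linear encoding of Label Cover from Arora et al. (1997), and the use of set splitting from Charikar et al. (2011). Theorem 1(i) is the usual telescoping analysis of SGD with its constants tracked. The inverse-Hessian potential in Theorem 2(i) follows analyses under source conditions (Griebel and Oswald, 2018; Berthier et al., 2020). The new point there is that a good order supplies such a condition.

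## 3 Preliminaries

**Problem Setting.** There are $T$ tasks with losses $f_1,\dots,f_T:\mathbb R^d\to[0,\infty)$. We rescale the smoothness constant to one.

**Assumption 3.1.** Every $f_i$ is convex and 1-smooth, and $\sum_i f_i$ has a minimizer. We call this the *general convex* class. The *least-squares* class has $f_i(w)=\frac12\|X_iw-y_i\|^2$ with $\|X_i\|\le1$.

**Learning Procedure.** Fix a rational $\gamma\in(0,1]$. The learner starts at $w_0=0$, and a visit to task $i$ performs
$$w\leftarrow w-\gamma\nabla f_i(w).$$
A *schedule* is any finite sequence of visits. An *order* visits every task exactly once.

A *projection task* has $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ for a nonempty closed convex set $C_i$. A visit is then the step $w\leftarrow w+\gamma(\Pi_{C_i}w-w)$ toward $C_i$, and $\gamma=1$ means training to convergence. Affine sets give least-squares tasks. A halfspace $\{w:\langle a,w\rangle\ge1\}$ is a classification task with one example. All our hard instances consist of projection tasks with rational data.

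**Performance Evaluation.** We score a schedule by evaluating
$$F(w)=\frac2T\sum_{i=1}^T f_i(w)$$
at its final point. For an order of projection tasks with $\gamma=1$, each task has zero loss just after its visit, so $F$ is the average forgetting. In general $F$ also counts what was never learned.

Let $F^*=\min F$, and let $R$ be the distance from $w_0$ to the nearest minimizer $w^*$. Let $\mathrm{OPT}\ge F^*$ be the score of the best order. The tasks are *realizable* if $F^*=0$.

The scheduler $\mathrm{Rand}[j,k]$ visits independent uniformly random tasks. It stops after an independent number of visits, uniform on $\{j,\dots,k\}$.

## 4 Theoretical Results

We start from two known hardness results. A Label Cover instance is a bipartite graph $(V,E)$ without isolated vertices, with a map $\pi_{e,v}:[q]\to[q]$ for each edge $e$ and each endpoint $v$. A labeling $\sigma:V\to[q]$ satisfies $e=vv'$ if $\pi_{e,v}(\sigma(v))=\pi_{e,v'}(\sigma(v'))$. Write $N=|E|$.

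**Proposition 1** (Arora et al., 1998; Feige, 1998; Raz, 1998). *For every $\eta>0$ there are $q,\Delta$ such that, on instances of maximum degree $\Delta$, it is NP-hard to distinguish (Yes) some labeling satisfies every edge, from (No) every labeling satisfies at most $\eta N$ edges.*

**Proposition 2** (Guruswami, 2004; Charikar et al., 2005). *There are constants $\Delta$ and $\phi>0$ such that, given $N$ four-element sets with every element in at most $\Delta$ of them, it is NP-hard to distinguish (Yes) some $\pm1$ assignment sums to zero on every set, from (No) every assignment has a nonzero sum on at least $\phi N$ sets.*

Gradient steps mix labels, so we need a fractional form of Proposition 1. A *fractional labeling* $p$ gives each vertex a probability vector $p_v$ on $\{0,\dots,q\}$, where $0$ means blank. Let $p^0$ be entirely blank, and let $p^\sigma$ encode $\sigma$. Define a linear map $M$ into $\mathbb R^J$, $J=N(q+2)$, by
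$$(Mp)_e=\bigl(p_v(0),\ p_{v'}(0),\ \pi_{e,v}p_v-\pi_{e,v'}p_{v'}\bigr),\qquad e=vv',$$
where $\pi_{e,v}p_v\in\mathbb R^q$ is the pushforward of the nonblank part of $p_v$.

**Lemma 1.** *Every fractional labeling has $\|Mp\|^2\le2N$, and $Mp^\sigma=0$ if $\sigma$ satisfies every edge. In the No case, if every $p_v$ has an entry at least $\theta$, then $\|Mp\|^2\ge2N(\theta^2-\eta)$.*

The next two lemmas control long schedules. Put
$$A=\frac2{2-\gamma},\qquad \alpha=\begin{cases}A&\text{for least squares},\\ A^2&\text{for general convex tasks}.\end{cases}$$

**Lemma 2.** *For any point $\bar w$, a step toward a closed convex set $C$ increases $\|w-\bar w\|^2$ by at most $\operatorname{dist}(\bar w,C)^2$.*

**Lemma 3.** *For every $\xi>0$ there are $Q$ and $r_0>0$, independent of $J$, with the following property. Call $u=(x,y)\in\mathbb R^Q\times\mathbb R^J$* far *if $x\ge0$ and $\|u\|\ge r_0$. There are closed convex sets $K_1,\dots,K_Q$ at distance one from the origin, which are points in the least-squares case, such that:*

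*(a) A step toward any $K_j$ multiplies $y$ by a number in $[0,1]$, and maps far points to far points.*

*(b) The function $G(u)=\frac1Q\sum_j\operatorname{dist}(u,K_j)^2$ is at least $1-\xi$ everywhere and at least $\alpha-\xi$ at far points. It tends to infinity with $\|u\|$, uniformly in $J$.*

Our main result gives the exact threshold for both objective classes.

**Theorem 1.** *In either class, the following hold.*

*(i) $\mathrm{Rand}[0,k]$ satisfies $\ \mathbb EF\le\alpha F^*+2R^2/(\gamma k)$.*

*(ii) For every $\varepsilon>0$, it is NP-hard to distinguish*

- *(Yes) some order has $F\le(1+\varepsilon)F^*$, from*
- *(No) every schedule, of any length, has $F\ge(\alpha-\varepsilon)F^*$.*

*The hard instances have $|F^*-1|\le\varepsilon$ and $R=O_{\gamma,\varepsilon}(1)$.*

In the reduction, almost all tasks are copies of the sets in Lemma 3, which keep the learner away from the joint optimum. A few extra tasks let the scheduler write a labeling into auxiliary coordinates and submit it. A satisfying labeling moves the learner close to the optimum. In the No case, every submission leaves it far away. A conserved quantity prevents the scheduler from accumulating small gains.

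For realizable tasks, only the additive error in Theorem 1(i) remains. In the hardness statements below, $k=k(T)$ is any polynomial-time computable budget with $T\le k\le\operatorname{poly}(T)$.

**Theorem 2.** *Consider realizable least-squares tasks.*

*(i) For any $k\ge1$ and $K=\lceil k/2\rceil$, $\mathrm{Rand}[K,2K-1]$ satisfies*
$$\mathbb EF\le8\,\mathrm{OPT}+\frac{20R^2T}{\gamma k^2}.$$

*(ii) Let $\gamma=1$. For an absolute $c>0$, it is NP-hard to distinguish (Yes) $\mathrm{OPT}=0$, from (No) every schedule of length at most $k$ has $F\ge cR^2T/k^2$. This holds with one sample per task.*

*(iii) For $\gamma<1$ and any fixed $b>0$, statement (ii) holds with $\mathrm{OPT}\le T^{-b}R^2$ in the Yes case and $F\ge c_{\gamma,b}R^2T/(k^2\log T)$ in the No case.*

**Theorem 3.** *Let $\gamma=1$, and consider realizable classification tasks with one example each. For an absolute $c>0$, it is NP-hard to distinguish (Yes) $\mathrm{OPT}=0$, from (No) every schedule of length at most $k$ has $F\ge cR^2/k$.*

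This matches Theorem 1(i). Our last theorem concerns a single pass.

**Theorem 4.** *Let $\gamma=1$. For every $\varepsilon\in(0,1)$ there is $c>0$ for which the following is NP-hard. The input consists of realizable least-squares tasks and a number $\Lambda\ge cR^2/T$ such that every order has $F\le(1+\varepsilon)\Lambda$. Distinguish (Yes) $\mathrm{OPT}=0$, from (No) every order has $F\ge(1-\varepsilon)\Lambda$.*

**Corollary 1.** *Unless P = NP, no scheduler running in time polynomial in the input size and $k$ can guarantee any of the following.*

1. *$F\le\alpha'\,\mathrm{OPT}+o(1)R^2$ as $k\to\infty$, for a fixed $\alpha'<\alpha$.*
2. *$F\le\lambda\,\mathrm{OPT}+cR^2T/(2k^2)$ in the setting of Theorem 2(ii).*
3. *$F\le\lambda\,\mathrm{OPT}+cR^2/(2k)$ in the setting of Theorem 3.*
4. *An order with $F\le\lambda\,\mathrm{OPT}+(1-\varepsilon)F_{\max}$ when $\gamma=1$, where $F_{\max}$ is the score of the worst order and $\varepsilon>0$ is fixed.*

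*Here $\lambda$ is any finite factor, possibly depending on the instance. For randomized schedulers with guarantees in expectation, the same holds unless NP = RP.*

*Proof.* Run the scheduler on the corresponding hard instance and evaluate its output. Visits are nonexpansive, so polynomial precision suffices. In the Yes case the guarantee places the score a constant factor below the No threshold. For randomized schedulers, Markov's inequality gives a constant success probability. ∎

All other proofs are in the appendix.

## 5 Theoretical Interpretations

### 5.1 The impact of data amount

Suppose a task has $n$ samples with the same projection loss. One pass of Shuffle SGD over them equals one step of size $1-(1-\gamma)^n$. For such tasks the two thresholds become
$$\frac{2}{1+(1-\gamma)^n}\qquad\text{and}\qquad\left(\frac{2}{1+(1-\gamma)^n}\right)^2 .$$
They increase to $2$ and $4$. More data per task therefore enlarges the gap to joint training that efficient scheduling cannot close.

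### 5.2 The impact of task similarity

For single-sample regression tasks, the labels and pairwise inner products determine the score of every schedule. Theorem 2 shows that even complete similarity information cannot always be turned into a good order efficiently.

A perfect order helps even if nobody finds it. In regression, its existence improves the random scheduler's guarantee from $1/k$ to $T/k^2$. Theorem 3 shows that efficient schedulers get no such improvement in classification.

### 5.3 The impact of task ordering

Spacing, clustering, greedy selection and polynomial-time learned policies all fall under Corollary 1. Table 1 gives the best guarantees they can have.

**Table 1.** Optimal polynomial-time guarantees for $\gamma=1$, unless P = NP.

| Tasks | Guarantee |
|---|---|
| Conflicting, least squares | ratio $2$ |
| Conflicting, general convex | ratio $4$ |
| Realizable regression | additive $\Theta(R^2T/k^2)$ |
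| Realizable classification | additive $\Theta(R^2/k)$ |

A better guarantee requires further assumptions. Uniform strong convexity is one example. If every task is $\mu$-strongly convex, a common suffix of $\ell$ visits contracts distances by $(1-\gamma\mu)^\ell$. For fixed $\gamma\mu$ and fixed accuracy, one can therefore enumerate the suffixes that matter.

## 6 Conclusion

We determined how well task schedules can be optimized in polynomial time for convex continual learning. The approximation ratios are exact, the realizable rates are tight up to constants, and random scheduling attains all of them. A natural next question is which distributions over tasks allow an efficient scheduler to do better.

# Supplementary Materials

## A Key Notation

Standard basis vectors are written $\mathbf e_j$, and matrix norms are operator norms. The positive constants $c,C$ may change between lines. They may depend on $\gamma$, on accuracy parameters and on the constants of Propositions 1 and 2. They never depend on $N$, $k$ or the scales $s,t$ below.

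## B Proofs of Lemmas 1–3

**Lemma 1.** Let $n_{e,v}=p_v(0)^2+\|\pi_{e,v}p_v\|^2$. Then
$$\|(Mp)_e\|^2=n_{e,v}+n_{e,v'}-2\langle\pi_{e,v}p_v,\pi_{e,v'}p_{v'}\rangle .$$
We have $\max_c p_v(c)^2\le n_{e,v}\le1$. The inner product is the probability that independent labels drawn from $p$ are nonblank and satisfy $e$. These probabilities are nonnegative, and in the No case they sum to at most $\eta N$. This gives both inequalities. The identity $Mp^\sigma=0$ is immediate. ∎

**Lemma 2.** Let $g=w-\Pi_Cw$ and $\delta=\operatorname{dist}(\bar w,C)$. Since $\langle g,\Pi_Cw-\Pi_C\bar w\rangle\ge0$, we have $\langle g,w-\bar w\rangle\ge\|g\|^2-\|g\|\delta$. The increase is therefore at most
$$-\gamma(2-\gamma)\|g\|^2+2\gamma\|g\|\delta\le\frac{\gamma\delta^2}{2-\gamma}\le\delta^2 .\qquad∎$$

**Lemma 3, least squares.** Take $K_j=\{\mathbf e_j\}$ and $r_0^2=A-1=\gamma/(2-\gamma)$. A step multiplies $y$ by $1-\gamma$ and preserves $x\ge0$. If $u$ is far, then
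$$\|(1-\gamma)u+\gamma\mathbf e_j\|^2\ge(1-\gamma)^2r_0^2+\gamma^2=r_0^2 .$$
This proves (a). Since $G(u)\ge1+\|u\|^2-2\|u\|/\sqrt Q$, part (b) holds for large $Q$.

**Lemma 3, general convex tasks.** For a small rational $\kappa\le1/2$, take the cones
$$K_j=\{u:\ x_j\ge1+\kappa\|u_{-j}\|\},$$
where $u_{-j}$ omits the coordinate $x_j$. The point of $K_j$ nearest the origin is $\mathbf e_j$. Put
$$a=(1+\kappa^2)^{-1/2},\quad r_1=\frac{A-1}{\kappa},\quad r_0=(1-\kappa)r_1-1,\quad Q=\lceil\kappa^{-4}\rceil,$$
with $\kappa$ small enough that $r_0\ge3$.

Write $r=\|u\|$ and $\varrho=\|u_{-j}\|$. Projection onto $K_j$ takes place in the half-plane with coordinates $(x_j,\varrho)$. It does not decrease $x_j$, and it multiplies $u_{-j}$ by a number in $[0,1]$. For (a) it remains to check the norm.

Let $u\notin K_j$ be far. Then $r\le x_j+\varrho<1+2\varrho$, so $\varrho>1$. The distance to the boundary line is
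$$\delta=a(1+\kappa\varrho-x_j)\le a(1+\kappa r),$$
along the unit normal $\nu=a(1,-\kappa)$. The foot of the perpendicular has second coordinate at least $\varrho-\kappa(1+\kappa\varrho)>0$, so it is the projection. Since $\langle u,\nu\rangle=a-\delta$, the new norm $r'$ satisfies
$$r'^2=r^2+\gamma\delta\bigl(2a-(2-\gamma)\delta\bigr).$$
If $r\le r_1$, then $\delta\le aA$ and so $r'\ge r$. Otherwise $r'\ge r-\delta\ge(1-\kappa)r-1\ge r_0$. This proves (a).

The function $\kappa\|u_{-j}\|-x_j$ is $(1/a)$-Lipschitz, so every $u$ satisfies $\operatorname{dist}(u,K_j)\ge a(1+\kappa r-2|x_j|)$. The average of $|x_j|$ is at most $r/\sqrt Q$. By Jensen's inequality,
$$G(u)\ge a^2\bigl(1+(\kappa-2\kappa^2)r\bigr)^2 .$$
As $\kappa\to0$ we have $a\to1$ and $\kappa r_0\to A-1$, which proves (b). ∎

## C Proof of Theorem 1

### Part (i)

Write $g_i=\nabla f_i(w)$ and $g_i^*=\nabla f_i(w^*)$. Nonnegativity and smoothness give $\|\nabla f_i\|^2\le2f_i$. A random visit changes $\|w-w^*\|^2$ in expectation by
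$$D(w)=\frac1T\sum_i\bigl(-2\gamma\langle g_i,w-w^*\rangle+\gamma^2\|g_i\|^2\bigr).$$

For least squares, the average of $\langle g_i,w-w^*\rangle$ equals $F(w)-F^*$. Hence $D(w)\le-\gamma(2-\gamma)(F(w)-AF^*)$.

For general convex tasks, we use the standard inequality
$$\langle g_i,w-w^*\rangle\ge f_i(w)-f_i(w^*)+\tfrac12\|g_i-g_i^*\|^2 .$$
Young's inequality and $1-1/A=\gamma/2$ give $\|g_i-g_i^*\|^2\ge\frac\gamma2\|g_i\|^2-(A-1)\|g_i^*\|^2$. Therefore
$$\frac{D(w)}\gamma\le-F(w)+F^*+\frac\gamma2F(w)+(A-1)F^*=-\frac{F(w)-A^2F^*}{A}.$$

In both cases $D(w)\le-c_0(F(w)-\alpha F^*)$ for a constant $c_0\ge\gamma/2$. Summing over the iterates $0,\dots,k$ and using $\sum_m\mathbb ED(w_m)\ge-R^2$ proves (i).

### Part (ii)

**Construction.** Fix a small $\xi\in(0,1/2)$ and apply Lemma 3. Take a Label Cover instance with $\eta=\gamma^4/2$. Choose an integer $W$ with $\gamma(W\gamma^2-1)\ge r_0$, and put $Y=W\sqrt{2N}+1$. Choose an integer $S=\operatorname{poly}(N)$ so that $B=(W/S)M$ satisfies
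$$\|B\|^2Y\bigl(1+\sqrt{|V|}/\gamma\bigr)\le\xi. \tag{1}$$

The parameter is $w=(u,z)$, where $u=(x,y)$ and $z$ has a block $z_v\in\mathbb R^{q+1}$ for each vertex. We start at $x=\lceil r_0\rceil\mathbf e_1$, $y=0$, $z=Sp^0$. A translation moves this point to the origin. The projection tasks are:

- *anchors* $K_j\times\{Sp^0\}$, with $m'$ copies of each;
- *label tasks* $(v,c)$, given by $\{z_v=S\mathbf e_c\}$ for $c\in\{0,\dots,q\}$, with $m$ copies of each;
- the *readout* $\{x=0,\ y=Bz\}$, with $m$ copies.

We choose $m$ in Step 3 and $m'$ in Step 4.

**Step 1: tracking a fractional labeling.** Along any schedule, maintain $p$, initially $p^0$. Label task $(v,c)$ replaces $p_v$ by $(1-\gamma)p_v+\gamma\mathbf e_c$. An anchor does the same at every vertex with $c=0$. A readout leaves $p$ unchanged. Every $p_v$ always has an entry at least $\gamma$.

Put $\zeta=z+B^\top y-Sp$. At a readout, let $(\hat y,\hat z)$ be the projection of $(y,z)$ onto $\{y=Bz\}$. We prove by induction that
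$$\|y\|\le Y,\qquad\|\zeta_v\|\le\|B\|Y/\gamma\ \text{ for all }v,\qquad\|\hat y-WMp\|\le\xi\ \text{ at readouts}. \tag{2}$$
Initially $y$ and $\zeta$ vanish.

An anchor, or a label task at $v$, multiplies $z_v-Sp_v$ by $1-\gamma$ and multiplies $y$ by some $\rho\in[0,1]$. Thus $\zeta_v$ becomes
$$(1-\gamma)\zeta_v+(\rho-1+\gamma)(B^\top y)_v .$$
Since $|\rho-1+\gamma|\le1$, the bounds are preserved. Label tasks at other vertices do not change $\zeta_v$.

A readout moves $(y,z)$ orthogonally to the graph of $B$. It therefore conserves $z+B^\top y$, and hence $\zeta$. Applying $B$ to $\hat z+B^\top\hat y=Sp+\zeta$ gives $(I+BB^\top)\hat y=WMp+B\zeta$. By Lemma 1 and (1),
$$\|\hat y-WMp\|\le\|B\|^2\|WMp\|+\|B\|\|\zeta\|\le\xi .$$
In particular $\|\hat y\|\le Y$, so the new vector $(1-\gamma)y+\gamma\hat y$ also has norm at most $Y$. This proves (2).

**Step 2: the No case.** We show that $u$ is always far. It starts far, anchors keep it far, and label tasks do not change it. Readouts preserve $x\ge0$.

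Just after a readout, $y=\sum_j\omega_j\hat y_j$, where the sum runs over all readouts so far. The weights are nonnegative, the latest equals $\gamma$, and their total $\omega$ is at most one. Let $p^{(j)}$ be the labeling at readout $j$, and put $\bar p=\sum_j\omega_jp^{(j)}/\omega$. Every $\bar p_v$ has an entry at least $\gamma^2$, so $\|M\bar p\|\ge\gamma^2$ by Lemma 1. By (2),
$$\|y\|\ge\omega\bigl(W\|M\bar p\|-\xi\bigr)\ge\gamma(W\gamma^2-1)\ge r_0 .$$
Hence $G(u)\ge\alpha-\xi$ after every schedule.

**Step 3: the Yes case.** Let $\sigma$ satisfy every edge, and put $\vartheta=(1-\gamma)^m$. Visit the copies of each task consecutively, in this order:

1. the anchors;
2. the label tasks $(v,c)$ with $c\notin\{0,\sigma(v)\}$;
3. the label tasks $(v,\sigma(v))$;
4. the readouts;
5. the label tasks $(v,0)$.

Consecutive steps toward $K_j$ stay on the segment to the projection, and $\|\Pi_{K_j}u\|\le\|u\|+1$. After stage 1 we therefore have $\|x\|\le\lceil r_0\rceil+Q$ and $y=0$.

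During stage 4, $p=(1-\vartheta)p^\sigma+\vartheta p'$ for a fractional labeling $p'$, so $\|WMp\|\le\vartheta Y$. After that stage, $\|x\|\le\vartheta(\lceil r_0\rceil+Q)$ and $\|y\|\le\vartheta Y+\xi$.

By (2), $\|z-Sp^0\|\le\operatorname{poly}(N)$ at all times, and stage 5 multiplies this distance by $\vartheta$. So some $m=O(\log N)$ puts the final point within $2\xi$ of $w^\circ=(0,0,Sp^0)$. The point $w^\circ$ has distance one from every anchor.

**Step 4: multiplicities.** On the unit ball around $w^\circ$, every squared distance to a task is at most some $P=\operatorname{poly}(N)$, with $P\ge1$. Choose $m'=\operatorname{poly}(N)$ so that at most a $\xi/P$ fraction of the tasks are not anchors. Then
$$F(w^\circ)\le1+\xi,\qquad F(w)\ge(1-\xi)\bigl(G(u)+\|z-Sp^0\|^2\bigr)\quad\text{for all }w .$$
Lemma 3(b) gives $(1-\xi)^2\le F^*\le1+\xi$ and $R=O(1)$. The Yes order has $F\le(1+2\xi)^2+\xi$. In the No case, every schedule has $F\ge(1-\xi)(\alpha-\xi)$. Taking $\xi$ small in terms of $\varepsilon$ completes the proof. ∎

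## D Proof of Theorem 2

### Part (i)

Put $H_i=X_i^\top X_i$ and $H=\frac1T\sum_iH_i$, and work on the range of $H$. The error $x=w^*-w$ has $F=\langle x,Hx\rangle$. A visit replaces $x$ by $(I-\gamma H_i)x$ and decreases $\|x\|^2$ by at least $\gamma\langle x,H_ix\rangle$.

**Step 1: splitting the initial error.** Let $y$ be the final error of the best order, and let $x^{(i)}$ be its error just before task $i$. The initial error is $y+z$, where
$$z=\gamma\sum_iH_ix^{(i)},\qquad\gamma\sum_i\langle x^{(i)},H_ix^{(i)}\rangle\le R^2 .$$
By Cauchy–Schwarz, $\langle z,v\rangle^2\le\gamma R^2T\langle v,Hv\rangle$ for every $v$. Hence $\langle z,H^{-1}z\rangle\le\gamma TR^2$. Also $\|z\|\le2R$.

Let $y_m$ and $z_m$ be the images of $y$ and $z$ under the same $m$ random visits.

**Step 2: the part $y$.** Since $\mathbb Ey_m=(I-\gamma H)^my$, Jensen's inequality gives
$$\gamma\sum_{m<2K}\mathbb E\langle y_m,Hy_m\rangle\le\|y\|^2-\|(I-\gamma H)^{2K}y\|^2\le4K\gamma\,\mathrm{OPT}.$$
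The average of $\mathbb E\langle y_m,Hy_m\rangle$ over $K\le m<2K$ is thus at most $4\,\mathrm{OPT}$.

**Step 3: the part $z$.** Write $U_m=\mathbb E\langle z_m,H^{-1}z_m\rangle$, $n_m=\mathbb E\|z_m\|^2$ and $\ell_m=\mathbb E\langle z_m,Hz_m\rangle$. From $H_i\preceq TH$ we get $H_iH^{-1}H_i\preceq TH_i$. Therefore
$$n_{m+1}\le n_m-\gamma\ell_m,\qquad U_{m+1}\le U_m-2\gamma n_m+\gamma^2T\ell_m .$$
Summing over $m<K$ gives $2\gamma Kn_K\le U_0+\gamma Tn_0\le5\gamma TR^2$. The average of $\ell_m$ over $K\le m<2K$ is at most $n_K/(\gamma K)\le5TR^2/(2\gamma K^2)$.

Finally, $F\le2\langle y_m,Hy_m\rangle+2\langle z_m,Hz_m\rangle$ and $K\ge k/2$. This proves (i).

### Parts (ii) and (iii)

**Construction.** Take a Label Cover instance and scales $0<s\le t\le1$. Use coordinates $(g,y,o,h)\in\mathbb R^V\times\mathbb R^J\times\mathbb R^E\times\mathbb R^J$, and define the linear map
$$\Phi(p)=\Bigl((p_v(0))_v,\ \ sMp,\ \ s\,(p_v(0)+p_{v'}(0))_{e=vv'},\ \ 0\Bigr).$$
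Let $w^\circ=\Phi(p^0)$. Each task is a hyperplane through $w^\circ$, with one of the following normals:

- *label normals* $a_{v,c}=\Phi(\mathbf e_{v,0}-\mathbf e_{v,c})$, for $v\in V$ and $c\in[q]$;
- *probe normals* $(0,\pm t\mathbf e_j,0,\mathbf e_j)$, for $j\in[J]$.

Take $m$ copies of each, so that $T=\Theta(mN)$. We have $R^2\le\|w^\circ\|^2\le CN$. From now on $(g,y,o,h)$ denotes the blocks of the error $x=w^\circ-w$.

**Step 1: the Yes case.** Since $\Phi(p^\sigma)=0$, we have $w^\circ=\sum_va_{v,\sigma(v)}$. In particular $R=\|w^\circ\|$.

These normals are pairwise orthogonal. Indeed, a shared edge contributes $-s^2$ to the inner product through the $y$ block and $+s^2$ through the $o$ block. Visiting their copies first leaves the error $(1-\gamma)^mw^\circ$, and later visits cannot increase its norm. Hence $\mathrm{OPT}\le(1-\gamma)^{2m}R^2$. Take $m=1$ for (ii), and a suitable $m=O(\log N)$ for (iii).

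**Step 2: every schedule tracks a labeling.** Start from $p=p^0$. At label task $(v,c)$, move mass $\gamma p_v(0)$ from the blank label to $c$. Probes leave $p$ unchanged. Every $p_v$ always has an entry at least $\gamma$.

Consider a visit with normal $a$. Let $r=p_v(0)$ for a label task at $v$, and $r=0$ for a probe. The visit changes $\Phi(p)$ by $-\gamma ra$, so the deviation $\delta=x-\Phi(p)$ becomes
$$\delta-\gamma\frac{\langle a,\delta\rangle+\rho}{\|a\|^2}\,a,\qquad\rho=\langle a,\Phi(p)\rangle-r\|a\|^2 .$$
As $\|a\|\ge1$, this is a step toward a hyperplane within distance $|\rho|$ of the origin. For a label task, the $g$ terms in $\rho$ cancel, so $|\rho|\le Cs^2$. For a probe, $|\rho|\le st$. By Lemma 2, after at most $k$ visits,
$$\|y-sMp\|\le\|\delta\|\le Cst\sqrt k. \tag{3}$$

**Step 3: the No case.** Use $\eta=\gamma^2/2$, so that $\|Mp\|\ge\gamma\sqrt N$ by Lemma 1. Choose rational $s=t$ within a factor two of $c_1\sqrt{N/k}$, for a small constant $c_1$. Then (3) gives $\|y\|\ge s\gamma\sqrt N/2$.

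The squared distances to one copy of all the probes sum to
$$\frac{2\|h\|^2+2t^2\|y\|^2}{1+t^2}\ \ge\ t^2\|y\|^2 . \tag{4}$$
Consequently $F\ge cs^2t^2\ge cN^2/k^2\ge cR^2T/(mk^2)$. ∎

## E Proof of Theorem 3

**Construction.** Take an instance of Proposition 2 and discard unused elements. We may assume that $N$ exceeds any fixed constant. Use coordinates $(x_v,y_v)$ for each element, $h_S$ for each set $S$, and one further coordinate $b$. Put $\ell_S=\sum_{v\in S}y_v$.

Let $t\le1/2$ be rational and within a factor two of $c_1\sqrt{N/k}$, for a small constant $c_1$. Let $\mu=t/N$. The tasks are the following halfspaces, with all choices of signs:
$$b\ge1,\qquad 2x_v\pm y_v\ge5,\qquad\pm h_S\pm t\ell_S+\mu b\ge\mu .$$
Each excludes the origin, so each is a classification task. Call the last family the *checks*. We have $T=\Theta(N)$. The point with $b=1$, all $x_v=5/2$, and $y=h=0$ is feasible, so $R^2\le CN$.

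In the absence of checks, a pair $(x_v,y_v)$ can move only along
$$(0,0)\to(2,\pm1)\to(14/5,\pm3/5).$$
The sign records which of its two tasks came first. The last state satisfies both tasks, and we call it *settled*.

**The Yes case.** Visit $b\ge1$, and settle every pair with the sign of a satisfying assignment. All checks then hold, so $\mathrm{OPT}=0$.

**The No case.** Let $\bar w$ follow the same schedule as $w$ but skip the checks. It is always within distance $4t+\mu\le5t$ of every check. A visit to any other task applies the same projection to both points, and so does not increase $\|w-\bar w\|$. Lemma 2 gives
$$\|w-\bar w\|\le5t\sqrt k\le10c_1\sqrt N .$$

Let $\varphi_v^2$ be the sum of the squared distances to the two tasks of $v$, and put $\Psi=(\sum_v\varphi_v^2+\sum_S\ell_S^2)^{1/2}$. This function is $C$-Lipschitz, because each element lies in at most $\Delta$ sets.

Round each $\bar y_v$ to a sign. At least $\phi N$ sets have a nonzero sum. Each of them either contains an unsettled element, with $\varphi_v(\bar w)^2\ge4/5$, or has $|\ell_S(\bar w)|\ge6/5$. Hence $\Psi(\bar w)^2\ge4\phi N/(5\Delta)$. For small $c_1$ it follows that $\Psi(w)\ge c\sqrt N$.

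Every check has a normal of length at most two. So for each $S$, one of its checks is at distance at least $(t|\ell_S|-\mu|b-1|)/2$ from $w$. Since $|b-1|\le2\sqrt N$,
$$t\,\Psi(w)\le2\sqrt{TF}+\mu|b-1|\sqrt N\le2\sqrt{TF}+2t .$$
For large $N$ this gives $F\ge ct^2\ge cR^2/k$. ∎

## F Proof of Theorem 4

Use the construction of Appendix D with $m=1$, $\eta=\varepsilon/2$ and $s=t^2$, where $t$ is a small constant. Merge the probes of each sign into a single task by intersecting their hyperplanes. Normals of the same sign are orthogonal. A visit to a merged task therefore equals consecutive visits to its probes, and its squared distance is the sum of theirs.

Now $T=q|V|+2$. Put $\Lambda=8s^2t^2N/T$. In the Yes case, $\mathrm{OPT}=0$ as before. Fix any order.

**Step 1: the merged tasks.** The order expands into $O(N)$ visits to the original tasks. Since $\gamma=1$, every $p_v$ is a point mass. By (3) and Lemma 1, at all times
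$$\|y\|^2\le2s^2N(1+Ct),$$
and in the No case also $\|y\|^2\ge2s^2N(1-\eta-Ct)$.

Let $y'$ be the value of $y$ just after the later merged task. At that moment $h=\pm ty'$, and $h$ never changes again. By the expression in (4), the merged tasks contribute
$$\frac{2t^2\bigl(\|y'\|^2+\|y\|^2\bigr)}{(1+t^2)T}$$
to the final score. This is at most $(1+Ct)\Lambda$, and in the No case it is at least $(1-\eta-Ct)\Lambda$.

**Step 2: the label tasks.** Write each label step as $x\leftarrow x-\lambda a$. By Pythagoras and $\|a\|\ge1$, we have $\sum\lambda^2\le\|w^\circ\|^2\le CN$.

For a coordinate $j$ of $(y,o)$, let $Z_j$ be its largest absolute value over time. Probes do not touch $o$ and do not lengthen any pair $(y_j,h_j)$. Hence $Z_j\le2s+s\sum|\lambda|$, where the sum runs over the at most $2q$ label tasks touching $j$. Each label task touches $O(1)$ coordinates, so $\sum_jZ_j^2\le Cs^2N$.

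Just after the last label task at $v$, the error is orthogonal to that task's normal, and $g_v$ never changes again. So the final residual of every label task at $v$ is at most $Cs\sum_jZ_j$, summed over the coordinates belonging to edges at $v$. The label tasks therefore contribute at most $Cs^4N/T\le Ct^2\Lambda$ to $F$.

Choosing $t$ small in terms of $\varepsilon$ proves both bounds on $F$. With $t$ now fixed, $R^2\le CN$ gives $\Lambda\ge c_\varepsilon R^2/T$. ∎

## G Limitations

These are worst-case results, and we report no experiments. They do not show that ordering heuristics fail on natural data. The update rule is fixed, so schedulers that also choose stepsizes or average iterates are not covered.

The schedulers in the upper bounds stop at a random time and may repeat or omit tasks. We do not prove those upper bounds for strict single-pass orders, although all the hardness results apply to them. The instances of Theorem 1 include tasks that are not strongly convex, which Section 5.3 shows cannot be avoided when conditioning is bounded. For $\gamma<1$, Theorem 2 leaves a logarithmic gap, and Theorems 3 and 4 are proved only for $\gamma=1$.
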